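\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{examp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{Nonlinear Markov equilibria in scalar discrete-time linear-quadratic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider symmetric discounted linear-quadratic games with $N\ge2$ players and the scalar state equation $x_{t+1}=ax_t+d+u_t^1+\dots+u_t^N$, where $0<a\le1$. We ask whether the maximum principle for Markov strategies and its transversality condition single out the affine Markov perfect equilibrium. The answer depends on the drift $d$. If $d\ne0$ and the weight $q$ of the state in the costs satisfies $Nq\ge2a^2$, there is a continuum of nonlinear stationary equilibria that are of class $C^\infty$ on the whole line, stabilize the system, and satisfy the transversality condition. If $d=0$, then, for every $q>0$, the linear equilibrium is the only symmetric stationary equilibrium of class $C^\infty$. In that case there is nevertheless an infinite-dimensional family of time-dependent equilibria of class $C^1$, and they satisfy the transversality condition as well.
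\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about the uniqueness of Markov perfect equilibria of linear-quadratic (LQ) games in discrete time and infinite horizon. Dom\'inguez Corella and Hern\'andez-Lerma \cite{DH} prove a maximum principle for differentiable, possibly time-dependent, Markov strategies, with a transversality condition that involves the derivatives of the strategy. Their last example is a scalar LQ game in which the open-loop version of the principle singles out one Nash equilibrium, and they close by remarking that the Markov version also extends to games. We ask whether it, too, singles out one equilibrium in that game.

In finite horizon, backward induction gives a unique feedback equilibrium, which is affine, under an invertibility condition \cite[Chapter 6]{BO}; the nonlinear equilibria of Ba\c sar \cite{Basar} use memory. In infinite horizon, recent work on scalar discrete-time games \cite{CBZ,NSM} counts the equilibria in linear strategies. Nonlinear equilibria are well known in continuous time, starting with Tsutsui and Mino \cite{TM}, whose strategies are defined on subsets of the state space; see \cite{Rowat} for strategies on the whole state space, \cite{JW} for discontinuous ones, and \cite{Lockwood} for a uniqueness result. In discrete time, Krusell and Smith \cite{KS} construct a continuum of discontinuous equilibria of a saving problem with quasi-geometric discounting. Differentiability is often imposed to exclude equilibria of that kind \cite{KKR}, although Maliar and Maliar \cite{MM} observe that the corresponding Euler equation may have several smooth solutions. For unconstrained discrete-time LQ games in infinite horizon, we know of no earlier construction of a smooth nonlinear Markov perfect equilibrium, and of no uniqueness theorem in the class of smooth strategies.

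We obtain results of both kinds for the game (\ref{dyn})-(\ref{cost}) below, which reduces to the example in \cite{DH} when $a=q=1$ and $d=0$. If $d\neq0$ and $Nq\ge2a^2$, there is a family of symmetric stationary $C^\infty$ equilibria on the whole line with at least $2\lfloor Nq/(2a^2)\rfloor$ parameters (Theorem \ref{exist}). If $d=0$, the linear equilibrium is the only symmetric stationary $C^\infty$ equilibrium (Theorem \ref{unique}), but there is an infinite-dimensional family of time-dependent $C^1$ equilibria (Theorem \ref{nonstat}). All the equilibria that we construct satisfy the maximum principle, the transversality condition and the uniform convergence assumption of \cite{DH}.

Our approach is to use the next state as the independent variable. The equilibrium condition then becomes a nonlinear functional differential equation, whose linear part resembles the pantograph equation studied by Kato and McLeod \cite{KM}. With drift, we obtain equilibria from the oscillating solutions of this equation that grow less than quadratically. Without drift, the main difficulty is to exclude solutions that vanish to infinite order at the steady state. In the theory of delay equations these are called small solutions \cite{CV,Henry}. We exclude them by combining Landau's inequality \cite{Landau} with weighted estimates in the manner of Agmon and Nirenberg \cite{AN}.

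Section \ref{secMP} contains the model, and necessary and sufficient conditions for an equilibrium. Section \ref{secS} deals with stationary equilibria and includes two examples. Time-dependent equilibria are constructed in Section \ref{secN}.

\section{The Maximum Principle for Markov Equilibria}\label{secMP}

\subsection{The Game Model}

The state and the controls are real numbers, without constraints. The state evolves by
\begin{align}\label{dyn}
x_{t+1}=ax_t+d+u_t^1+\dots+u_t^N,\qquad t=0,1,\dots,
\end{align}
and player $j$ minimizes
\begin{align}\label{cost}
\frac12\sum_{t=0}^\infty\beta^t\left[qx_t^2+(u_t^j)^2\right].
\end{align}
The next assumption is in force in the whole paper.

\begin{assu}\label{standing}
The parameters satisfy $N\ge2$, $0<\beta<1$, $0<a\le1$, $q>0$ and $d\in\R$.
\end{assu}

A Markov strategy of player $j$ is a sequence of functions $\varphi_t^j:\R\to\R$. Given one such strategy for each player, we put
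\begin{align*}
f_t^j(x):=ax+d+\sum_{i\ne j}\varphi_t^i(x),\qquad h_t(x):=f_t^j(x)+\varphi_t^j(x).
\end{align*}
The cost of player $j$ from the state $x$ at time $\tau$ is
\begin{align*}
V_\tau^j(x):=\frac12\sum_{t=\tau}^\infty\beta^{t-\tau}\left[qx_t^2+\varphi_t^j(x_t)^2\right],\qquad x_\tau=x,\quad x_{t+1}=h_t(x_t).
\end{align*}

\begin{defi}\label{defeq}
The strategies form a Markov perfect equilibrium, or simply an equilibrium, if for all $j$, $\tau$ and $x$ the number $V_\tau^j(x)$ is finite and is the minimum of $\frac12\sum_{t\ge\tau}\beta^{t-\tau}[qx_t^2+u_t^2]$ over all real sequences $\{u_t\}$, subject to $x_\tau=x$ and $x_{t+1}=f_t^j(x_t)+u_t$. An equilibrium is stationary if $\varphi_t^j$ does not depend on $t$, and symmetric if it does not depend on $j$. It is differentiable, of class $C^m$, or affine if every $\varphi_t^j$ has that property.
\end{defi}

We omit the indices on which an object does not depend. The letter $C$ denotes positive constants that may change from line to line.

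For the problem of player $j$, the Maximum Principle (MP) of \cite[Section 3.2]{DH} reads
\begin{align}
\lambda_t^j&=\beta^tqx_t+\lambda_{t+1}^j(f_t^j)'(x_t),&&t\ge1,\label{MPX}\\
0&=\beta^t\varphi_t^j(x_t)+\lambda_{t+1}^j,&&t\ge0,\label{MPY}
\end{align}
and the Transversality Condition (TC) is
\begin{align}\label{TC}
\lim_{t\to\infty}\lambda_t^j\prod_{s=\tau}^{t-1}h_s'(x_s)=0\qquad\text{for all }\tau\ge1.
\end{align}
These conditions are obtained in \cite{DH} under the assumption that, for each $\tau\ge1$, the series
\begin{align}\label{series}
\sum_{t=\tau}^\infty\beta^t\left[qx_t+\varphi_t^j(x_t)(\varphi_t^j)'(x_t)\right]\prod_{s=\tau}^{t-1}h_s'(x_s)
\end{align}
converges locally uniformly as a function of $x_\tau$.

\begin{defi}\label{defreg}
An equilibrium of class $C^1$ is regular if all its trajectories converge to one and the same state, the series (\ref{series}) converge locally uniformly on $\R$, and the MP (\ref{MPX})-(\ref{MPY}) and the TC (\ref{TC}) hold for every player and every initial state.
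\end{defi}

\subsection{Necessary Conditions}

In an equilibrium, a deviation that lasts one period is not profitable. Thus
\begin{align}\label{bellman}
V_t^j(x)\le\frac q2x^2+\frac12\left(y-f_t^j(x)\right)^2+\beta V_{t+1}^j(y)\qquad\text{for all }x,y\in\R,
\end{align}
with equality if $y=h_t(x)$. The next lemma follows from this by a familiar sandwich argument; see \cite{CS}.

\begin{lem}\label{nec}
Consider a differentiable equilibrium, and let $y=h_t(x)$. Then $V_{t+1}^j$ is differentiable at $y$, and
\begin{align}\label{env}
(V_{t+1}^j)'(y)=qy-\varphi_{t+1}^j(y)(f_{t+1}^j)'(y),\qquad \varphi_t^j(x)=-\beta(V_{t+1}^j)'(y).
\end{align}
In particular, the MP (\ref{MPX})-(\ref{MPY}) holds with $\lambda_t^j=\beta^t(V_t^j)'(x_t)$.
\end{lem}

\begin{proof}
By (\ref{bellman}) at times $t$ and $t+1$, for every $w\in\R$,
\begin{align*}
\frac1\beta\Big[V_t^j(x)-\frac q2x^2-\frac12\big(w-f_t^j(x)\big)^2\Big]\le V_{t+1}^j(w)\le\frac q2w^2+\frac12\big(h_{t+1}(y)-f_{t+1}^j(w)\big)^2+\beta V_{t+2}^j(h_{t+1}(y)).
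\end{align*}
The two bounds are differentiable in $w$ and agree at $w=y$. Hence they have the same derivative at $y$, and so does $V_{t+1}^j$. This is (\ref{env}).
\end{proof}

\subsection{Sufficient Conditions}

For a symmetric equilibrium, (\ref{env}) expresses the present state in terms of the next one. Namely, $x=k_t(y)$, where
\begin{align}\label{k}
k_t(y):=\frac1a\left[y-d+N\beta V_{t+1}'(y)\right].
\end{align}
The case of equality in (\ref{bellman}) then becomes
\begin{align}\label{E}
V_t(k_t(y))=\frac q2k_t(y)^2+\frac{\beta^2}2V_{t+1}'(y)^2+\beta V_{t+1}(y).
\end{align}

We first recall the quadratic solution of (\ref{k})-(\ref{E}). The Riccati equation
\begin{align}\label{riccati}
1=\frac qP+\frac{a^2\beta(1+\beta P)}{(1+N\beta P)^2}
\end{align}
has exactly one positive solution $P$, because its right-hand side decreases from $\infty$ to $0$. Clearly $P>q$. Define
\begin{align*}
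\mu:=\frac{1+N\beta P}a,\quad L:=\log\mu,\quad\kappa:=\frac{(N-1)\beta P}{1+N\beta P},\quad\gamma:=\frac{N\beta}a,\quad\nu:=\frac{(P-q)\gamma^2-\beta^2}2.
\end{align*}
By Assumption \ref{standing},
\begin{align}\label{kappa}
\mu>1\qquad\text{and}\qquad0<\kappa<1-\mu^{-1}<\min\{1,L\}.
\end{align}
Let $\bar x$, $c$ and $v$ solve
\begin{align*}
q\bar x=\Big[1-\frac{\beta(1+\beta P)}\mu\Big]Pc,\qquad d=(1-a)\bar x+N\beta Pc,\qquad2(1-\beta)v=q\bar x^2+\beta^2P^2c^2.
\end{align*}
The bracket is positive, so $\bar x$ and $c$ are positive multiples of $d$. A comparison of coefficients shows that (\ref{k})-(\ref{E}) hold for
\begin{align*}
V_*(\bar x+\xi):=v+Pc\,\xi+\frac P2\xi^2,\qquad k_*(\bar x+\xi):=\bar x+\mu\xi.
\end{align*}
The corresponding affine strategy is $\varphi_*:=-\beta V_*'\circ k_*^{-1}$.

Now write $V_t(\bar x+\xi)=V_*(\bar x+\xi)+W_t(\xi)$, so that $k_t(\bar x+\xi)=\bar x+\mu\xi+\gamma W_{t+1}'(\xi)$. The derivative of (\ref{E}) for $V_*$ is $\mu[V_*'(k_*)-qk_*]=\beta(1+\beta P)V_*'$, and it gives
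\begin{align*}
\gamma\left[V_*'(k_*)-qk_*\right]-\beta^2V_*'=\beta\kappa(\xi+c).
\end{align*}
Expanding the quadratic terms, we see that (\ref{E}) is equivalent to
\begin{align}\label{R}
W_t\big(\mu\xi+\gamma W_{t+1}'(\xi)\big)=\beta W_{t+1}(\xi)-\beta\kappa(\xi+c)W_{t+1}'(\xi)-\nu W_{t+1}'(\xi)^2.
\end{align}
The term with $\kappa$ would be absent for a single player. It is the source of all the nonlinear equilibria below.

\begin{prop}\label{suff}
Let $W_0,W_1,\ldots\in C^2(\R)$ satisfy (\ref{R}) on $\R$, with $W_t(0)=W_t'(0)=0$ and $|W_t''|\le P/2$. Then each $k_t$ is a diffeomorphism of $\R$, and the strategies $\varphi_t:=-\beta V_{t+1}'\circ k_t^{-1}$ form a regular symmetric equilibrium with costs $V_t$. In particular, $\varphi_*$ is an equilibrium, and different sequences $\{W_t\}$ give different equilibria.
\end{prop}

\begin{proof}
We have $V_t''\ge P/2$. Hence $k_t'\ge1/\rho$, where $\rho:=a/(1+N\beta P/2)<1$, and $k_t$ is a diffeomorphism. By (\ref{k}), $k_t^{-1}(x)=ax+d+N\varphi_t(x)=h_t(x)$. Thus $h_t(\bar x)=\bar x$ and $0<h_t'\le\rho$, so every trajectory converges to $\bar x$.

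The function $u\mapsto\frac q2x^2+\frac12u^2+\beta V_{t+1}(f_t(x)+u)$ is convex, and its derivative vanishes at $\varphi_t(x)$. By (\ref{E}), its minimum is $V_t(x)$. Therefore, for any sequence $\{u_t\}$ as in Definition \ref{defeq} and any $T>\tau$,
\begin{align*}
V_\tau(x)\le\frac12\sum_{t=\tau}^{T-1}\beta^{t-\tau}\left[qx_t^2+u_t^2\right]+\beta^{T-\tau}V_T(x_T),
\end{align*}
with equality if $u_t=\varphi_t(x_t)$ for all $t$. We have $\beta^Tx_T^2\to0$ along the latter trajectory, and also along any trajectory of finite cost. Since $|V_T(x)|\le C(1+x^2)$ uniformly in $T$, the last term tends to zero in both cases. So the strategies form an equilibrium with costs $V_t$.

Finally, $|\varphi_t'|=|h_t'-a|/N\le1$, and $\varphi_t(\bar x)$ does not depend on $t$. Hence the terms of (\ref{series}) are $O(\beta^t)$, uniformly for bounded $x_\tau$. Lemma \ref{nec} gives the MP, and (\ref{MPY}) gives $\lambda_t^j=O(\beta^t)$, which implies the TC.
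\end{proof}

\section{Stationary Equilibria}\label{secS}

\subsection{Games with Drift}

For large $\xi$, the power $\xi^z$ is an approximate solution of the stationary linear part of (\ref{R}) when $z$ is a root of
\begin{align*}
\chi(z):=\mu^z-\beta+\beta\kappa z.
\end{align*}
Let $J$ be the number of roots with $\Re z<2$ and $\Im z>0$. It does not depend on $d$.

\begin{lem}\label{roots}
The function $\chi$ has exactly one real root $z_0$, which is negative, and distinct roots have distinct imaginary parts. Moreover, $\lfloor Nq/(2a^2)\rfloor\le J<\infty$.
\end{lem}

\begin{proof}
On the real line $\chi$ increases from $-\infty$ to $\infty$, and $\chi(0)>0$. A root $z=\sigma+\ii\omega$ satisfies
\begin{align}\label{imag}
\mu^\sigma\sin(L\omega)+\beta\kappa\omega=0,
\end{align}
which determines $\sigma$ if $\omega\ne0$. The roots with $\Re z<2$ satisfy $\beta|1-\kappa z|<\mu^2$, so there are finitely many.

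Let $n$ be a positive integer. On the interval $(2n-1)\pi<L\omega<2n\pi$, equation (\ref{imag}) defines a continuous function $\sigma(\omega)$ that tends to $\infty$ at both ends. Along this curve, $\Re\chi=\mu^\sigma\cos(L\omega)-\beta+\beta\kappa\sigma$ goes from $-\infty$ to $\infty$. So there is a root $z=\sigma+\ii\omega$ with $\omega$ in this interval.

It remains to show that $\sigma<2$ if $n\le Nq/(2a^2)$. In that case $\mu^2/\beta\ge4NP/a^2>8n$. If $\sigma\ge2$, then (\ref{kappa}) yields
\begin{align*}
\mu^\sigma/\beta>8n\left[1+L(\sigma-2)\right]>1+2\pi n+\kappa(\sigma-2)\ge|1-2\kappa|+\kappa\omega+\kappa(\sigma-2)\ge|1-\kappa z|,
\end{align*}
which contradicts $\chi(z)=0$.
\end{proof}

Fix $\sigma\in(1,2)$ larger than the real part of every root with $\Re z<2$. We use the Banach spaces
\begin{align*}
E&:=\Big\{W\in C^1[0,\infty)\ \Big|\ W(0)=0,\ \|W\|:=\sup_{x\ge0}(1+x)^{1-\sigma}|W'(x)|<\infty\Big\},\\
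F&:=\Big\{g\in C[0,\infty)\ \Big|\ \|g\|_F:=\sup_{x\ge0}(1+x)^{-\sigma}|g(x)|<\infty\Big\}
\end{align*}
of real functions, and the operator
\begin{align*}
\mathcal AW(x):=W(\mu x)-\beta W(x)+\beta\kappa(x+1)W'(x).
\end{align*}
The linear analysis that we need is contained in the next lemma, which is proved in Section \ref{prooflin}.

\begin{lem}\label{lin}
The operator $\mathcal A:E\to F$ has a bounded linear right inverse $\mathcal S$, and its kernel contains a subspace $E_*$ of dimension $2J$.
\end{lem}

We now come to our first main result.

\begin{thm}\label{exist}
Suppose that $d\ne0$ and $J\ge1$; the latter holds if $Nq\ge2a^2$. Then there is a family of symmetric stationary equilibria $\varphi$, parametrized injectively by a ball in $\R^{2J}$, such that
\begin{enumerate}
\item[(a)] each of them is regular and of class $C^\infty$ on $\R$;
\item[(b)] each of them coincides with $\varphi_*$ on the half-line $\{x\mid d(x-\bar x)\le0\}$;
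\item[(c)] only the center of the ball gives an affine equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
Since $d\ne0$, we have $c\ne0$. Consider the equation
\begin{align}\label{R1}
W\big(\mu x+\gamma W'(x)\big)=\beta W(x)-\beta\kappa(x+1)W'(x)-\nu W'(x)^2.
\end{align}
If $W$ solves it on $\R$, then $c^2W(\xi/c)$ is a stationary solution of (\ref{R}) with the same bound on the second derivative.

\emph{Step 1: solutions on a half-line.} Extend each $W\in E$ by zero to the negative axis. On $[0,\infty)$, equation (\ref{R1}) is $\mathcal AW=Q(W)$, where
\begin{align*}
Q(W)(x):=-\int_{\mu x}^{\mu x+\gamma W'(x)}W'(y)\,dy-\nu W'(x)^2.
\end{align*}
Let $\|W\|,\|U\|\le1$. The points $y$ in the integrals for $W$ and $U$ satisfy $1+|y|\le C(1+x)$. Changing first the integrand and then the upper limit, we get
\begin{align*}
|Q(W)(x)-Q(U)(x)|\le C\left(\|W\|+\|U\|\right)\|W-U\|(1+x)^{2\sigma-2}.
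\end{align*}
As $2\sigma-2<\sigma$, this gives $\|Q(W)-Q(U)\|_F\le C(\|W\|+\|U\|)\|W-U\|$. Hence, if $\varepsilon>0$ is small and $\ell\in E_*$ has $\|\ell\|\le\varepsilon/2$, the map $W\mapsto\ell+\mathcal SQ(W)$ is a contraction of the ball $\|W\|\le\varepsilon$. Its fixed point $W$ solves (\ref{R1}) on $[0,\infty)$. The map $\ell\mapsto W$ is injective, because $\ell=W-\mathcal SQ(W)$, and it sends $0$ to $0$.

\emph{Step 2: smoothness.} At $x=0$, equation (\ref{R1}) gives $\beta\kappa|W'(0)|\le C\varepsilon|W'(0)|$, so $W'(0)=0$ for small $\varepsilon$. Thus the extension of $W$ is in $C^1(\R)$ and solves (\ref{R1}) on $\R$. In other words, $\Phi(x,W'(x))=0$ for all $x$, where
\begin{align*}
\Phi(x,p):=W(\mu x+\gamma p)-\beta W(x)+\beta\kappa(x+1)p+\nu p^2.
\end{align*}
At the points $(x,W'(x))$ with $x\ge0$,
\begin{align}\label{Phi}
\frac{\partial\Phi}{\partial p}\ge(\beta\kappa-C\varepsilon)(1+x)>0,\qquad\Big|\frac{\partial\Phi}{\partial x}\Big|\le C\varepsilon(1+x)^{\sigma-1}.
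\end{align}
Suppose that $W\in C^m(\R)$ with $m\ge1$. Then $\Phi\in C^m(\R^2)$. By the implicit function theorem, the continuous function $W'$ is of class $C^m$ near each $x\ge0$, and it vanishes for $x<0$. By induction, $W\in C^\infty(\R)$.

\emph{Step 3: conclusion.} By (\ref{Phi}), $|W''|\le C\varepsilon\le P/2$ for small $\varepsilon$. Proposition \ref{suff}, applied to $c^2W(\xi/c)$, gives an injective family of equilibria with property (a). Since $c$ has the sign of $d$, we have $V=V_*$ and $k=k_*$ on the half-line in (b). The map $k_*$ takes this half-line onto itself, so (b) follows. By (b), an affine member of the family must be $\varphi_*$, which proves (c).
\end{proof}

\begin{remark}
All these equilibria have the same steady state $\bar x$ and the same Taylor series at $\bar x$, so no expansion around the steady state can tell them apart. Their costs, however, are different. Since $W=\ell+O(\|\ell\|^2)$ and $\ell$ can be replaced by $-\ell$, there are initial states at which some of them give every player a strictly lower cost than $\varphi_*$.
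\end{remark}

\subsection{Games without Drift}

If $d=0$, then $\bar x=c=0$, $V_*(x)=Px^2/2$ and $\varphi_*(x)=-\beta Px/\mu$. The coefficient of $W_{t+1}'$ in (\ref{R}) now vanishes at the steady state, and this changes the outcome. A $C^\infty$ function defined near $0$ is called flat if it vanishes at $0$ together with all its derivatives. The following lemma is proved in Section \ref{proofflat}.

\begin{lem}\label{flat}
Let $b_0\ne0$ be a real number, and let $W$, $k$ and $b$ be real $C^\infty$ functions near $0$ such that $W(x)$, $k(x)-\mu x$ and $b(x)-b_0$ are flat. If
\begin{align}\label{flateq}
W(k(x))=\beta W(x)+b(x)\,xW'(x)
\end{align}
near $0$, then $W$ vanishes near $0$.
\end{lem}

The next theorem requires no growth, convexity or stability condition on the equilibrium.

\begin{thm}\label{unique}
Suppose that $d=0$. Let $(\varphi^1,\dots,\varphi^N)$ be a stationary equilibrium that is differentiable on $\R$ and of class $C^\infty$ near $0$. Suppose that either it is symmetric, or $\varphi^j(0)=0$ for all $j$. Then $\varphi^j=\varphi_*$ on $\R$ for all $j$.
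\end{thm}

\begin{proof}
Define $G^j(y):=qy-\varphi^j(y)(f^j)'(y)$ and $k(y):=[y+\beta\sum_jG^j(y)]/a$. By Lemma \ref{nec},
\begin{align}\label{G}
\varphi^j(x)=-\beta G^j(h(x)),\qquad k(h(x))=x,\qquad(V^j)'=G^j\ \text{ on }h(\R).
\end{align}
Thus $h$ is injective, hence strictly monotone, and $h(\R)$ is an open interval.

\emph{Step 1: a symmetric equilibrium satisfies $\varphi(0)=0$.} Let $y\ne0$ be a fixed point of $h$. Then $N\varphi(y)=(1-a)y$, and the first identity in (\ref{G}) becomes $(1-a)[\beta f'(y)-1]=N\beta q$. It follows that $f'(y)>1\ge a$. Hence $\varphi'(y)>0$ and $h'(y)>1$. It is therefore enough to find a fixed point at which $h'\le1$.

If $h$ is decreasing, such a point exists. Let $h$ be increasing. It is not the identity, by what we have just seen, so some trajectory $\{x_t\}$ is strictly monotone. Suppose that $x_t\to\infty$. Then $h(x)>x$ for $x\ge x_0$, so $\varphi(x)>0$ for large $x$. By (\ref{G}), $V'(y)<0$ for large $y$, which contradicts $V(y)\ge qy^2/2$. The case $x_t\to-\infty$ is excluded in the same way. So $x_t$ converges strictly monotonically to a fixed point, and $h'\le1$ at that point.

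\emph{Step 2: the Taylor series at $0$.} From now on $\varphi^j(0)=0$ for all $j$. Then $h(0)=0$ and $V^j(0)=0$. By (\ref{G}), $V^j$ is of class $C^\infty$ near $0$, where it satisfies
\begin{align}\label{Ej}
V^j(k(y))=\frac q2k(y)^2+\frac{\beta^2}2(V^j)'(y)^2+\beta V^j(y).
\end{align}
Since $V^j(y)\ge qy^2/2$, we have $(V^j)'(0)=0$ and $P_j:=(V^j)''(0)\ge q$. The second-order terms of (\ref{Ej}) give
\begin{align*}
(P_j-q)k'(0)^2=\beta P_j(1+\beta P_j),\qquad k'(0)=\frac1a\Big(1+\beta\sum_iP_i\Big).
\end{align*}
For $i\ne j$ it follows that $(P_i-P_j)[k'(0)^2-\beta-\beta^2(P_i+P_j)]=0$, and the bracket is positive. So the $P_j$ are equal. They solve (\ref{riccati}), and hence $P_j=P$.

Put $W^j:=V^j-V_*=O(y^3)$, and let $\overline W$ be the mean of the $W^j$. Then $k(y)=\mu y+\gamma\overline W'(y)$. Since $(P-q)\mu\gamma=\beta^2P+\beta\kappa$, equation (\ref{Ej}) becomes
\begin{align}\label{Wj}
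W^j\circ k=\beta W^j+\beta^2Py\,(W^j)'-(\beta^2P+\beta\kappa)\,y\,\overline W'+\frac{\beta^2}2\big[(W^j)'\big]^2-\frac{(P-q)\gamma^2}2\big[\overline W'\big]^2.
\end{align}
Suppose that $W^j(y)=c_jy^m+O(y^{m+1})$ for all $j$, with $m\ge3$, and let $\bar c$ be the mean of the $c_j$. The terms of order $m$ in (\ref{Wj}) give
\begin{align*}
(\mu^m-\beta-\beta^2Pm)\,c_j=-(\beta^2P+\beta\kappa)\,m\,\bar c.
\end{align*}
Taking the mean, we get $\chi(m)\bar c=0$, so $\bar c=0$. As $\mu^m\ge1+\beta Pm$, every $c_j$ is zero. By induction, every $W^j$ is flat.

\emph{Step 3: uniqueness near $0$.} By (\ref{Wj}), the difference $W^i-W^j$ solves (\ref{flateq}) with
\begin{align*}
b(y)=\beta^2P+\frac{\beta^2}{2y}\left[(W^i)'(y)+(W^j)'(y)\right].
\end{align*}
Lemma \ref{flat} shows that all the $W^j$ coincide near $0$ with one function $W$. By (\ref{Wj}) again, $W$ solves (\ref{flateq}) with $b(y)=-\beta\kappa-\nu W'(y)/y$, so $W=0$ near $0$. Thus $G^j(y)=Py$ near $0$. Observe that, by (\ref{G}),
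\begin{align}\label{prop}
G^i(h(x))=Ph(x)\ \text{ for all }i\quad\Longrightarrow\quad h(x)=x/\mu\ \text{ and }\ \varphi^j(x)=\varphi_*(x)\ \text{ for all }j.
\end{align}
Hence $\varphi^j=\varphi_*$ near $0$.

\emph{Step 4: uniqueness on $\R$.} Let $(-\delta,\delta)$ be the largest symmetric open interval on which every $\varphi^j$ equals $\varphi_*$. On this interval $G^j$ is linear, by its definition, so $G^j(y)=Py$. If $\delta$ were finite, then $h(\pm\delta)=\pm\delta/\mu$, and $h$ would map a neighborhood of $[-\delta,\delta]$ into $(-\delta,\delta)$. By (\ref{prop}), this contradicts the choice of $\delta$.
\end{proof}

\begin{cor}\label{dich}
Suppose that $Nq\ge2a^2$. Then $\varphi_*$ is the only symmetric stationary equilibrium of class $C^\infty$ if and only if $d=0$.
\end{cor}

\subsection{Examples}

\begin{examp}[A linear regulator game]\label{exDH}
The game in \cite[Section 4]{DH} has $a=q=1$ and $d=0$. For every $N\ge2$ and every discount factor, it has exactly one symmetric stationary equilibrium of class $C^\infty$. If any nonzero constant is added to its state equation, there is a family of such equilibria with at least $2\lfloor N/2\rfloor$ parameters.
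\end{examp}

\begin{examp}[A pollution game]
Consider a discrete-time version of the game of Dockner and Long \cite{DL}, without sign constraints. The stock of pollution obeys $x_{t+1}=ax_t+e_t^1+\dots+e_t^N$, and country $j$ chooses its emissions to maximize
\begin{align*}
\sum_{t=0}^\infty\beta^t\Big[Be_t^j-\frac12(e_t^j)^2-\frac q2x_t^2\Big],
\end{align*}
where $B>0$. With $u_t^j:=e_t^j-B$, this is the game (\ref{dyn})-(\ref{cost}) with $d=NB$. So it has a continuum of regular nonlinear $C^\infty$ equilibria whenever $Nq\ge2a^2$.
\end{examp}

\subsection{Proof of Lemma \ref{lin}}\label{prooflin}

\begin{proof}
Let $\widetilde E$ be defined as $E$, but without the condition $W(0)=0$, and with the norm $|W(0)|+\|W\|$.

(a) \emph{Continuation to the origin.} Let $R>1$ and $g\in C[0,\infty)$, and let $W\in C^1[R,\infty)$ solve $\mathcal AW=g$ on $[R,\infty)$. On the successive intervals $[R\mu^{-n-1},R\mu^{-n}]$, $n\ge0$, the term $W(\mu x)$ is already known, and $\mathcal AW=g$ is a linear ordinary differential equation. So $W$ extends uniquely to a $C^1$ solution on $(0,\infty)$. For $0<x\le R$, the function $M(x):=\max_{[x,\mu R]}|W|$ satisfies
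\begin{align*}
M(x)\le M(R)+C\int_x^R\left[M(y)+|g(y)|\right]dy.
\end{align*}
By Gronwall's inequality and the equation,
\begin{align}\label{gron}
\sup_{(0,R]}\left(|W|+|W'|\right)\le C_R\Big(\max_{[R,\mu R]}|W|+\max_{[0,R]}|g|\Big).
\end{align}
Thus $W$ has a limit at $0$ and, by the equation, so does $W'$. The extension belongs to $C^1[0,\infty)$ and depends linearly on the data.

(b) \emph{The kernel.} We have $\mathcal Ax^z=\chi(z)x^z+\beta\kappa zx^{z-1}$. Let $z$ be a root with $\Re z<2$. By Lemma \ref{roots}, $\chi(z-n)\ne0$ for $n\ge1$, so we may define
\begin{align*}
U_z(x):=\sum_{n=0}^\infty\alpha_nx^{z-n},\qquad\alpha_0:=1,\qquad\alpha_n:=-\frac{\beta\kappa(z-n+1)}{\chi(z-n)}\,\alpha_{n-1}.
\end{align*}
The last fraction tends to $1$. Hence the series converges for $x>1$, solves $\mathcal AU_z=0$, and satisfies $U_z(x)=x^z(1+O(1/x))$ and $U_z'(x)=O(x^{\Re z-1})$ at infinity. We extend $U_z$ to $[0,\infty)$ by (a).

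These $2J+1$ functions are linearly independent. Indeed, in a vanishing combination, the terms with the largest $\Re z$ would give a trigonometric sum in $\log x$, with distinct frequencies, that tends to zero. Since $U_{\bar z}=\overline{U_z}$, their real and imaginary parts span a subspace of $\widetilde E$ of dimension $2J+1$.

The real solution $U:=U_{z_0}$ is positive for large $x$, and
\begin{align*}
\frac d{dx}\left[(1+x)^{-1/\kappa}U(x)\right]=-\frac1{\beta\kappa}(1+x)^{-1-1/\kappa}\,U(\mu x).
\end{align*}
If $U$ had a largest zero $x_1\ge0$, the function in brackets would vanish at $x_1$ and be both positive and decreasing on $(x_1,\infty)$, which is impossible. Hence $U(0)>0$. The condition $W(0)=0$ therefore defines a subspace $E_*\subset E$ of dimension $2J$.

(c) \emph{The right inverse.} Consider $\mathcal A_0W(x):=W(\mu x)-\beta W(x)+\beta\kappa xW'(x)$ as an operator from
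\begin{align*}
E_0:=\{W\in C^1(0,\infty)\mid\sup x^{-\sigma}(|W|+|xW'|)<\infty\}\quad\text{to}\quad F_0:=\{g\in C(0,\infty)\mid\sup x^{-\sigma}|g|<\infty\}.
\end{align*}
If functions are written in the form $x^\sigma w(\log x)$, then $\mathcal A_0$ becomes
\begin{align*}
w\mapsto\mu^\sigma w(\cdot+L)+\beta(\kappa\sigma-1)w+\beta\kappa w',
\end{align*}
whose symbol $\chi(\sigma+\ii\omega)$ has no real zeros. The reciprocal of the symbol and its derivative are square integrable, so the reciprocal is the Fourier transform of a real function $\Gamma\in L^1(\R)$. For a bounded continuous right-hand side, convolution with $\Gamma$ gives a bounded continuous solution $w$ in the sense of distributions. By the equation, $w'$ is also bounded and continuous. Thus $\mathcal A_0$ has a bounded right inverse.

The operator $\mathcal A_RW:=\mathcal A_0W+\beta\kappa\min\{1,x/R\}W'$ differs from $\mathcal A_0$ by at most $1/R$ in norm. For a fixed large $R$, it therefore has a bounded right inverse too. Given $g\in F$, apply this inverse to $\min\{1,x^2\}g\in F_0$. The result solves $\mathcal AW=g$ on $[R,\infty)$. Restrict it to that half-line and continue it by (a). In view of (\ref{gron}), we obtain a bounded linear map $\widetilde{\mathcal S}:F\to\widetilde E$ with $\mathcal A\widetilde{\mathcal S}g=g$. Finally, set $\mathcal Sg:=\widetilde{\mathcal S}g-(\widetilde{\mathcal S}g)(0)\,U/U(0)$.
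\end{proof}

\subsection{Proof of Lemma \ref{flat}}\label{proofflat}

We use Landau's inequality \cite{Landau}: if $w$ is of class $C^2$ on a half-line, and $w$ and $w''$ are bounded, then $\sup|w'|^2\le4\sup|w|\,\sup|w''|$.

\begin{proof}
By reflection, it is enough to consider $x\ge0$. Write $D:=x\,d/dx$. Suppose that $W$ does not vanish identically on any interval $[0,\delta]$. We derive a lower and an upper bound for $W$ that contradict each other.

(a) \emph{A lower bound.} Choose $x_0\in(0,1)$ such that, on $[0,x_0]$, equation (\ref{flateq}) holds, $|b|\ge|b_0|/2$ and $\mu^{1/2}\le k'\le\mu^2$. Define $x_{i+1}:=k^{-1}(x_i)$, so that $x_i\le\mu^{-i/2}$. Let $|\cdot|_i$ be the maximum norm on $[0,x_i]$, and put $M_i:=|W|_i>0$. Since $M_{i+1}\le M_i$ and $\beta<1$, equation (\ref{flateq}) gives
\begin{align*}
C^{-1}M_i\le|DW|_{i+1}\le CM_i.
\end{align*}
Applying $D$ to (\ref{flateq}), we get $(xk'/k)\,(DW)\circ k=(\beta+Db)DW+bD^2W$. Hence
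\begin{align*}
|D^2W|_{i+2}\le C|DW|_{i+1}\le CM_i.
\end{align*}
Landau's inequality for $s\mapsto W(\ee^s)$ on $(-\infty,\log x_{i+2}]$ now yields $M_{i+1}^2\le CM_{i+2}M_i$, with $C$ independent of $i$. Therefore $M_{i+1}/M_i\ge C^{-i}M_1/M_0$, and so $\log M_i\ge-Ci^2$ for $i\ge1$. Thus there is $C_1>0$ such that
\begin{align}\label{lower}
\log M_i\ge-C_1(\log x_i)^2\qquad\text{for all }i\ge1.
\end{align}

(b) \emph{A weighted estimate.} Let $\mathcal BU(x):=U(\mu x)-\beta U(x)-b_0DU(x)$. For a large integer $n$, define $\sigma_n\ge1$ by $L\mu^{\sigma_n}=2\pi n|b_0|$. If $z=\sigma_n+\ii\theta/L$ with $\theta\in\R$, then
\begin{align*}
Z:=\frac L{|b_0|}\left(\mu^z-\beta-b_0z\right)=2\pi n\,\ee^{\ii\theta}-\tau_n-\ii\,\theta\operatorname{sgn}b_0,
\end{align*}
where $\tau_n:=L(\beta+b_0\sigma_n)/|b_0|=O(\log n)$. There are three cases:
\begin{itemize}
\item if $|\theta|\ge2\pi n+1$, then $|Z|\ge1$;
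\item if $|\theta|\le2\pi n-1$, then $|Z|\ge2\pi n-[(2\pi n-1)^2+\tau_n^2]^{1/2}$;
\item otherwise, $\Re Z\ge2\pi n\cos1-|\tau_n|$.
\end{itemize}
So $|Z|\ge1/2$ for all $\theta$ if $n$ is large. Put
\begin{align*}
\|U\|_n^2:=\int_0^\infty x^{-2\sigma_n}U(x)^2\,\frac{dx}x.
\end{align*}
Let $U\in C^\infty[0,\infty)$ be flat and vanish for large $x$. Plancherel's theorem in the variable $\log x$ gives $\|U\|_n\le C\|\mathcal BU\|_n$. Since $\|U(\mu\,\cdot)\|_n=\mu^{\sigma_n}\|U\|_n$, the definition of $\mathcal B$ then gives
\begin{align}\label{carl}
\|DU\|_n\le Cn\,\|\mathcal BU\|_n,
\end{align}
with $C$ independent of $n$ and $U$.

(c) \emph{An upper bound.} Fix $K>4LC_1$ and put $\delta:=n^{-1/K}$. By flatness,
\begin{align*}
\varepsilon_n:=\sup_{0<x\le\delta}\Big(|b(x)-b_0|+\Big|\log\frac{k(x)}{\mu x}\Big|^{1/2}\Big)=O(n^{-4}).
\end{align*}
Take a smooth function $\eta$ that equals $1$ on $[0,\mu^2]$ and $0$ on $[2\mu^2,\infty)$, and let $U(x):=\eta(x/\delta)W(x)$. For $x\ge\delta$ we have $|\mathcal BU(x)|\le C$, uniformly in $n$. For $x\le\delta$ we have $x\le k(x)\le\mu^2x$, and (\ref{flateq}) gives
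\begin{align*}
\mathcal BU(x)=(b(x)-b_0)DU(x)+U(\mu x)-U(k(x)).
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
|U(\mu x)-U(k(x))|^2\le\varepsilon_n^2\int_x^{\mu^2x}DU(y)^2\,\frac{dy}y.
\end{align*}
By Fubini's theorem, the integral of the right-hand side against $x^{-2\sigma_n}dx/x$ is at most $\varepsilon_n^2\mu^{4\sigma_n}\|DU\|_n^2$. Altogether,
\begin{align*}
\|\mathcal BU\|_n\le C\varepsilon_nn^2\|DU\|_n+C\delta^{-\sigma_n}.
\end{align*}
We insert this in (\ref{carl}). As $\|DU\|_n$ is finite and $\varepsilon_nn^3\to0$, we get $\|DU\|_n\le Cn\delta^{-\sigma_n}$ for large $n$. For $x\le\delta^2$ it follows that
\begin{align*}
|W(x)|\le\int_0^x|DU(y)|\,\frac{dy}y\le x^{\sigma_n}\|DU\|_n\le Cn\,\delta^{\sigma_n}.
\end{align*}
Given a large $i$, take $n:=\lfloor x_i^{-K/2}\rfloor$, so that $x_i\le\delta^2$. Since $\sigma_n=L^{-1}\log n+O(1)$, we obtain
\begin{align*}
\log M_i\le-(1+o(1))\frac{(\log n)^2}{KL}=-(1+o(1))\frac K{4L}(\log x_i)^2\qquad\text{as }i\to\infty.
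\end{align*}
This contradicts (\ref{lower}).
\end{proof}

\section{Nonstationary Equilibria}\label{secN}

The Markov strategies in \cite{DH} may depend on time and are only required to be differentiable. In this class uniqueness fails even without drift, and in particular in the game of Example \ref{exDH}. The reason is that (\ref{R}) amplifies fast oscillations when it is read backward in time. Such oscillations therefore decay forward in time, and the TC does not exclude them.

\begin{thm}\label{nonstat}
Suppose that $d=0$. Then there is a family of symmetric equilibria $\{\varphi_t\}$, parametrized injectively by a ball in an infinite-dimensional Banach space, such that
\begin{enumerate}
\item[(a)] each of them is regular, of class $C^1$ on $\R$, and real analytic on $\R\setminus\{0\}$;
\item[(b)] $\varphi_t(0)=0$, and $\sup_{\R}|\varphi_t'-\varphi_*'|$ tends to zero exponentially as $t\to\infty$;
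\item[(c)] only the center of the ball gives an affine equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
We look for solutions of (\ref{R}) of the form $W_t(\xi)=\xi^2w_t(\log|\xi|)$, with $W_t(0)=0$. For a function $w$, put
\begin{align*}
p_w:=2w+w',\qquad\psi_w:=\log\Big(1+\frac\gamma\mu p_w\Big),\qquad B_w:=\frac{\beta w-\beta\kappa p_w-\nu p_w^2}{(\mu+\gamma p_w)^2}.
\end{align*}
Since $c=0$, equation (\ref{R}) takes the form
\begin{align}\label{Rw}
w_t\big(s+L+\psi_{w_{t+1}}(s)\big)=B_{w_{t+1}}(s),\qquad s\in\R.
\end{align}
This recursion loses a derivative. As in the abstract Cauchy--Kovalevskaya theorem \cite{Nirenberg}, we compensate for the loss by using a scale of spaces of analytic functions.

\emph{Step 1: one period.} For $r>0$, let $H_r$ be the space of bounded holomorphic functions on the strip $|\Im s|<r$, with the supremum norm $\|\cdot\|_r$. Let $H_r^0$ be the closed real subspace of functions that are real on $\R$ and tend to zero at both ends of $\R$. By Montel's theorem and the identity theorem, the derivatives of such a function also tend to zero along $\R$.

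Fix $\delta\in(0,1]$. By Cauchy's estimates there is $\varepsilon_0>0$, which depends on $\delta$ but not on $r$, such that $\|w\|_{r+\delta}<\varepsilon_0$ implies
\begin{align*}
|\gamma p_w|\le\mu/2,\qquad|\psi_w|\le\delta/4,\qquad|\psi_w'|\le1/2,\qquad|B_w|\le1\qquad\text{on }|\Im s|<r+\delta/2.
\end{align*}
For $|\Im s|<r$, the map $\zeta\mapsto s-L-\psi_w(\zeta)$ is then a contraction of the closed disk with center $s-L$ and radius $\delta/4$. Its fixed point $\zeta_w(s)$ is holomorphic in $(s,w)$, as a uniform limit of iterates. Define $\mathcal F(w)(s):=B_w(\zeta_w(s))$. Then $\mathcal F$ maps the ball $\|w\|_{r+\delta}<\varepsilon_0$ into the closed unit ball of $H_r$, and it takes elements of $H_{r+\delta}^0$ into $H_r^0$. For such elements, $w_t=\mathcal F(w_{t+1})$ implies (\ref{Rw}).

We have $\mathcal F(0)=0$, and the derivative of $\mathcal F$ at $0$ is
\begin{align*}
\mathcal Tw(s)=\beta\mu^{-2}\left[(1-2\kappa)w(s-L)-\kappa w'(s-L)\right].
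\end{align*}
Put $\mathcal Q:=\mathcal F-\mathcal T$. We apply Cauchy's estimates to $w$, and to the bounded holomorphic functions $w\mapsto\mathcal F(w)(s)$. This gives
\begin{align}\label{TQ}
\|\mathcal Tw\|_r\le\frac2\delta\|w\|_{r+\delta},\qquad\|\mathcal Q(w)-\mathcal Q(\tilde w)\|_r\le C_\delta\left(\|w\|_{r+\delta}+\|\tilde w\|_{r+\delta}\right)\|w-\tilde w\|_{r+\delta}.
\end{align}
The second bound holds on the ball of radius $\varepsilon_0/2$, and $C_\delta$ does not depend on $r$.

\emph{Step 2: the linear recursion.} The operator $\mathcal T$ multiplies $\ee^{\ii\omega s}$ by
\begin{align*}
m(\omega):=\beta\mu^{-2}(1-2\kappa-\ii\kappa\omega)\,\ee^{-\ii L\omega},\qquad|m(\omega)|\ge\beta\kappa\mu^{-2}|\omega|.
\end{align*}
Put $\theta:=\ee^2\mu^2\delta/(\beta\kappa)$, and choose $\delta$ so small that $\theta<1$ and $2\theta^2/\delta\le1/2$. For a real function $\alpha\in L^1(1/\delta,2/\delta)$, define
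\begin{align*}
\ell_t(s):=\frac12\int_{1/\delta<|\omega|<2/\delta}\alpha(|\omega|)\,m(\omega)^{-t}\,\ee^{\ii\omega s}\,d\omega.
\end{align*}
Then $\ell_t=\mathcal T\ell_{t+1}$. By the Riemann--Lebesgue lemma and the identity $m(-\omega)=\overline{m(\omega)}$, we have $\ell_t\in H^0_{(t+1)\delta}$. Moreover, $\|\ell_t\|_{(t+1)\delta}\le\varepsilon\theta^t$ whenever $\ee^2\|\alpha\|_{L^1}\le\varepsilon$.

\emph{Step 3: the nonlinear recursion.} Consider the sequences $v_t\in H^0_{(t+1)\delta}$, $t\ge0$, with $\|v\|:=\sup_t\theta^{-2t}\|v_t\|_{(t+1)\delta}\le\varepsilon$. Define
\begin{align*}
\Psi(v)_t:=\sum_{n=0}^\infty\mathcal T^n\mathcal Q(\ell_{t+n+1}+v_{t+n+1}).
\end{align*}
The $n$th term loses a width $(n+1)\delta$, so it belongs to $H^0_{(t+1)\delta}$. By (\ref{TQ}), if $\varepsilon<\varepsilon_0/4$,
\begin{align*}
\|\Psi(v)_t\|_{(t+1)\delta}\le4C_\delta\varepsilon^2\sum_{n=0}^\infty(2/\delta)^n\theta^{2(t+n+1)}\le8C_\delta\varepsilon^2\theta^{2t}.
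\end{align*}
In the same way, $\|\Psi(v)-\Psi(\tilde v)\|\le8C_\delta\varepsilon\|v-\tilde v\|$. For small $\varepsilon$, the map $\Psi$ is thus a contraction of this ball. Let $v$ be its fixed point and $w_t:=\ell_t+v_t$. Then $v_t=\mathcal Q(w_{t+1})+\mathcal Tv_{t+1}$, so $w_t=\mathcal F(w_{t+1})$. The sequence $\{w_t\}$ determines $\ell_0=w_0-\sum_n\mathcal T^n\mathcal Q(w_{n+1})$, and hence it determines $\alpha$. It is zero if $\alpha=0$.

\emph{Step 4: conclusion.} For $\xi\ne0$ and $s=\log|\xi|$, we have $W_t'(\xi)=\xi p_{w_t}(s)$ and $W_t''(\xi)=(2w_t+3w_t'+w_t'')(s)$. Therefore $W_t\in C^2(\R)$ and $W_t(0)=W_t'(0)=W_t''(0)=0$. By Cauchy's estimates, $|W_t''|\le C\varepsilon\theta^t\le P/2$ for small $\varepsilon$. Proposition \ref{suff} now gives an injective family of equilibria with property (a). Property (b) follows from $h_t(0)=0$ and
\begin{align*}
a+N\varphi_t'(x)=\frac1{\mu+\gamma W_{t+1}''(h_t(x))}.
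\end{align*}
This identity also shows that $\varphi_t'(0)=\varphi_*'(0)$. Hence an affine member of the family must be $\varphi_*$, which proves (c).
\end{proof}

\begin{remark}
Three questions about stationary equilibria are not settled here. We do not know whether $\varphi_*$ is the only symmetric $C^\infty$ equilibrium when $d\ne0$ and $J=0$. For $d=0$, we do not know whether a finite order of smoothness suffices in Theorem \ref{unique}, or whether there are smooth asymmetric equilibria with $\varphi^j(0)\ne0$ for some $j$.
\end{remark}

\end{document}
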